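# Payment Accuracy in Faithful Federated Learning: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Faithful Federated Learning (FFL) mechanism of Zhang, Wei, and Berry computes approximate Vickrey–Clarke–Groves (VCG) payments from reported gradients. Its main theorem asserts that accuracy $\epsilon$ is reached after a total number of payment iterations that stays bounded as the number of agents $K$ grows. We give a short proof based on one observation: with the prescribed parameters, the computed payment and the VCG payment both lie in $[0,\epsilon]$. The proof needs no sensitivity analysis of minimizers, no discretization error bound, and no convergence rate for the payment phase. The printed theorem is false without two side conditions and a change of constant. We show this by examples and prove the corrected statement. The same approach gives the companion theorem on clustered payments, with a better threshold.

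## I. Introduction

### A. Motivation

An agent in a federated learning system can pull the shared model toward its own data by misreporting gradients. VCG payments remove this incentive, but they involve one extra optimization problem for each agent. Zhang, Wei, and Berry [1] proposed to start each of these problems at the learned model and to accumulate the payment along a few gradient steps. Their main result [1, Theorem 1] bounds the resulting error by $\epsilon$ and the total number of steps by $\mathcal O(1)$.

The argument in [1] follows the computed payment on its way to the VCG payment. Besides the convergence of the learning phase, it has three components:

- a bound on the displacement of the minimizer when one agent leaves, from the implicit function theorem [1, Lemma 2];
- a linear convergence estimate for the payment phase;
- a comparison between the accumulated sum and a line integral [1, Proposition 5].

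**Question 1.** *Can the theorem be proved without these components?*

### B. Our Work

We show that all three can be removed.

- **A short proof.** The theorem assumes that a certain interval is nonempty. This assumption already forces the VCG payment to be at most $\epsilon$, and it allows too few steps for the computed payment to exceed $\epsilon$. Our proof uses two textbook facts, both proved below, and no result of [1].
- **Necessary corrections.** The literal statement cannot be proved, because it has counterexamples. They concern the rounding of the iteration count, an unrestricted tuning parameter, and the constant in the $\mathcal O(1)$ bound. We repair these three points and keep the loss class, the step sizes, the number of payment iterations, and the accuracy $\epsilon$.
- **Clustered payments.** We also prove [1, Theorem 2] in a few lines. Its square-root threshold improves by the square root of the condition number.

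## II. Literature Review

**Faithful Mechanisms.** Parkes and Shneidman [2] and Tanaka *et al.* [3] studied distributed implementations of VCG mechanisms. The closest work is [1], which is the source of the mechanism and of both theorems considered here. Other payment rules against gradient manipulation appear in [4], [5]. *These papers analyze different mechanisms, and we know of no other proof or correction of [1, Theorem 1].*

**Small Payments and Stability.** The idea that VCG payments for a public decision become small in large populations is classical [6]; see [7] for a recent instance. Our bound on the VCG payment is a leave-one-out stability estimate in the spirit of Bousquet and Elisseeff [8]. Charles and Papailiopoulos [9] derived such estimates from the Polyak–Łojasiewicz inequality [10], which we also use. *These tools are known. Our contribution is to notice that the hypotheses of [1] reduce its theorem to them.*

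## III. System Model and Problem Formulation

### A. Federated Learning Setup

There are $K\ge2$ agents with equal weights, as in the theorems of [1]. Agent $k$ has an empirical risk $F_k:\mathbb R^d\to\mathbb R$ that is $\mu$-strongly convex and has an $L_g$-Lipschitz gradient, where $L_g>\mu>0$. Define

$$F=\frac1K\sum_jF_j,\qquad H_k=\sum_{j\ne k}F_j,\qquad w^o=\arg\min F .$$

The VCG payment of agent $k$ is

$$\mathcal P_k^{\rm VCG}=H_k(w^o)-\min H_k .$$

Let $\mathcal W^*$ be the set of minimizers of convex combinations of the $F_j$. Let $L_f>0$ bound every $\|\nabla F_j\|$ on $\mathcal W^*$. The definition in [1] also requires this bound along the iterates, which we will not need.

### B. The FFL Algorithm

Fix $\eta_1=1/L_g$ and $\eta_2=1/(KL_g)$. Phase I runs

$$w[t+1]=w[t]-\eta_1\nabla F(w[t])$$

and returns $w^*=w[T_1]$. We write $G=\|w[0]-w^o\|$.

For each $k$, Phase II starts from $w_{-k}[0]=w^*$ and runs gradient descent on $H_k/K$ with step size $\eta_2$. With $h=\eta_2/K$ and $g_t=\nabla H_k(w_{-k}[t])$, it computes

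$$w_{-k}[t+1]=w_{-k}[t]-hg_t,\qquad \mathcal P_k[T]=h\sum_{t=0}^{T-1}\|g_t\|^2 .\tag{1}$$

The sign of the payment in (1) is the one used in the proof of budget balance [1, Proposition 8]; the pseudocode in [1] reverses it. The pseudocode also has a gradient test that may prolong the loop. That test affects neither $\mathcal P_k[T_2]$ nor $KT_2$, which are the quantities in the theorem.

### C. Goals

For an accuracy $\epsilon>0$ and a tuning parameter $\Delta>0$, set

$$\kappa=\frac{L_g}{\mu},\qquad \lambda=\ln\frac{\kappa}{\kappa-1},\qquad N=\frac{(L_f+\Delta\mu)^2L_g}{\mu^2\epsilon},$$

$$\tau=\frac{\ln(N/K)}{\lambda},\qquad U=\frac{L_g\epsilon K}{2L_f^2}.$$

The hypotheses of [1, Theorem 1] are

$$T_1\ge\frac{2\ln(KG/\Delta)}{\lambda},\qquad T_2=\max\{0,\lceil\tau\rceil\},\qquad \tau\le U.\tag{2}$$

Its conclusions are:

- (G1) *Accuracy:* $|\mathcal P_k[T_2]-\mathcal P_k^{\rm VCG}|\le\epsilon$ for all $k$.
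- (G2) *Scalability:* $KT_2=\mathcal O(1)$ in $K$, with the printed constant $B=(1+N/(2e))/\lambda$.

## IV. Failure of the Statement as Printed

We first identify what has to be repaired.

**Proposition 1** (Proof in Appendix D). *Under (2), each of the following occurs for some quadratic losses, with either sign convention for the payment.*

1. *(G1) fails however large $T_1$ is, with $\kappa$ close to $1$ and $T_2>U$.*
2. *(G1) fails with $\kappa=2$, $T_2\le U$, and $\Delta=8\sqrt K L_f/L_g$.*
3. *$KT_2>B$, however large $T_1$ is, with $\kappa=2$ and $T_2\le U$.*

The first failure comes from rounding. The proof in [1] selects $T_2$ inside $[\tau,U]$, but a nonempty interval need not contain an integer.

The second arises because Phase II starts at $w^*$, whereas the VCG payment is evaluated at $w^o$. No restriction on $\Delta$ is stated in [1], and a large $\Delta$ lets Phase I stop too early.

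The third affects only the constant in (G2).

## V. Payment Accuracy and Scalability

### A. Two Standard Facts

**Lemma 1** ([10], [11]; proof in Appendix A). *Let $f$ be $m$-strongly convex with an $M$-Lipschitz gradient.*

*(a) For all $w$, $\ f(w)-\min f\le\|\nabla f(w)\|^2/(2m)$.*

*(b) For $0<s\le1/M$, the map $w\mapsto w-s\nabla f(w)$ is $(1-sm)$-Lipschitz.*

### B. Main Result

The following conditions exclude the first two failures in Proposition 1:

- (C1) $L_g\ge2\mu$ or $T_2\le U$.
- (C2) $\lambda T_1\ge\ln\big((\sqrt K+1)L_gG/L_f\big)$.

Condition (C1) is weaker than the requirement $T_2\le U$ used in the proof in [1]. Condition (C2) *already follows from (2)* whenever

$$\Delta\le\frac{\sqrt K L_f}{2L_g},\tag{3}$$

because then $\lambda T_1\ge\lambda T_1/2\ge\ln(KG/\Delta)\ge\ln(2\sqrt K L_gG/L_f)$. Thus it holds for all $K$ if $\Delta\le L_f/(2L_g)$, and for all large $K$ if $\Delta$ is any fixed number. By Proposition 1, the range (3) is optimal up to a constant factor.

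**Theorem 1** (Proof in Appendix B). *Assume (2), (C1), and (C2). For every agent $k$ and every integer $0\le T\le T_2$, both $\mathcal P_k[T]$ and $\mathcal P_k^{\rm VCG}$ lie in $[0,\epsilon]$. In particular,*

$$|\mathcal P_k[T_2]-\mathcal P_k^{\rm VCG}|\le\epsilon .$$

*Moreover, $T_2=0$ for $K\ge N$, and in all cases*

$$KT_2\le N\Big(1+\frac1{e\lambda}\Big)=\mathcal O(1).$$

The reason is that the agents' gradients cancel at $w^o$. Removing one agent leaves a gradient of norm at most $L_f$ against a curvature of at least $(K-1)\mu$. The VCG payment is therefore at most $L_f^2/(K\mu)$, and the interval condition makes this at most $\epsilon$.

### C. Consequences

**Remark 1.** Accuracy holds at every $T\le T_2$. Stopping at $T=\min\{T_2,\lfloor B/K\rfloor\}$ therefore attains accuracy $\epsilon$ together with the printed constant $B$. Even $T=0$ is accurate. This concerns truthful reports only, and does not mean that payments are unnecessary after a deviation.

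**Remark 2.** The proof of [1, Proposition 5] writes the Phase II step without the weights $1/K$, which amounts to $h=1/(KL_g)$. Our proof covers this version too, when $T_2\le U$ and $\Delta\le(\sqrt2-1)L_f/L_g$. Only Step 3 changes. Here (2) gives $\|w^*-w^o\|\le\Delta/K$, so $\|g_0\|\le L_f+L_g\Delta\le\sqrt2L_f$ and $\mathcal P_k[T]\le 2UhL_f^2=\epsilon$.

## VI. Scalable VCG Payment

For their differentially private mechanism, the authors of [1] split the agents into $L$ clusters $\mathcal C_l$ of size at most $\lceil K/L\rceil$, where $2\le L\le K$. An agent $k\in\mathcal C_l$ pays

$$\mathcal P_k^{\rm S}=H_k(w^o)-H_k(w_l^o),\qquad w_l^o=\arg\min\sum_{j\notin\mathcal C_l}F_j .$$

**Theorem 2** (Proof in Appendix C). *If*

$$L\ge\min\Big\{K,\ L_f\sqrt{\frac{K-1}{2\mu\epsilon}}\Big\},$$

*then $0\le\mathcal P_k^{\rm VCG}-\mathcal P_k^{\rm S}\le\epsilon$ for every $k$.*

In [1, Theorem 2], the second term of the minimum is larger by the factor $\sqrt\kappa$. That theorem therefore follows with no correction.

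## VII. Conclusions

In the parameter range of the main theorem of [1], with the necessary corrections, the FFL payment is accurate because it and its target are both at most $\epsilon$. This gives a short proof and clarifies the theorem's scope. Approximating VCG payments much larger than $\epsilon$ lies outside that range and calls for a different choice of parameters.

## Appendix

### A. Proof of Lemma 1

For (a), minimize both sides of

$$f(v)\ge f(w)+\nabla f(w)^T(v-w)+\tfrac m2\|v-w\|^2$$

over $v$.

For (b), if $f$ is $C^2$, the Jacobian $I-s\nabla^2f$ is symmetric with spectrum in $[0,1-sm]$. In general, mollify $f$. This preserves $m$ and $M$, and the gradients converge pointwise. ∎

### B. Proof of Theorem 1

*Step 1: $\kappa\le2U$ and $T_2\le2U$.* The definitions give $N/K\ge\kappa^2/(2U)$.

Suppose $\kappa\ge2$. If $2U<\kappa$, then $N/K>\kappa$ and $\tau\le U<\kappa/2$. Bernoulli's inequality gives the contradiction

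$$1=\frac NK\Big(1-\frac1\kappa\Big)^{\tau}>\kappa\Big(1-\frac1\kappa\Big)^{\kappa/2}\ge\frac\kappa2\ge1 .$$

Hence $2U\ge\kappa\ge2$, and $T_2\le U+1\le2U$.

Suppose $\kappa<2$, so that $T_2\le U$ by (C1). If $T_2\ge1$, then $2U\ge2>\kappa$. If $T_2=0$, then $N\le K$, so $2U\ge\kappa^2\ge\kappa$.

*Step 2: the VCG payment.* The function $H_k$ is $(K-1)\mu$-strongly convex, and $\nabla H_k(w^o)=-\nabla F_k(w^o)$. By Lemma 1(a),

$$0\le\mathcal P_k^{\rm VCG}\le\frac{L_f^2}{2(K-1)\mu}\le\frac{L_f^2}{K\mu}=\frac{\kappa}{2U}\,\epsilon\le\epsilon .$$

*Step 3: the computed payment.* Lemma 1(b) for $F$ and (C2) give

$$\|w^*-w^o\|\le e^{-\lambda T_1}G\le\frac{L_f}{(\sqrt K+1)L_g}.$$

Since $\nabla H_k$ is $(K-1)L_g$-Lipschitz,

$$\|g_0\|\le L_f+(K-1)L_g\|w^*-w^o\|\le\sqrt K L_f .$$

By Lemma 1(b), the Phase II update is nonexpansive, so its step lengths $h\|g_t\|$ do not increase. For $T\le T_2\le 2U$, (1) now gives

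$$0\le\mathcal P_k[T]\le Th\|g_0\|^2\le2U\cdot\frac{KL_f^2}{K^2L_g}=\epsilon .$$

*Step 4: the iteration count.* If $K\ge N$, then $T_2=0$. Otherwise, $\ln x\le x/e$ gives

$$KT_2\le K+\frac K\lambda\ln\frac NK\le N+\frac N{e\lambda}.\qquad∎$$

### C. Proof of Theorem 2

By the optimality of $w_l^o\in\mathcal W^*$,

$$\nabla H_k(w_l^o)=\sum_{j\in\mathcal C_l\setminus\{k\}}\nabla F_j(w_l^o).$$

Lemma 1(a) therefore gives

$$0\le\mathcal P_k^{\rm VCG}-\mathcal P_k^{\rm S}=H_k(w_l^o)-\min H_k\le\frac{(|\mathcal C_l|-1)^2L_f^2}{2(K-1)\mu}.$$

The right side vanishes if $L=K$. Otherwise, $|\mathcal C_l|-1\le(K-1)/L$ bounds it by $(K-1)L_f^2/(2\mu L^2)\le\epsilon$. ∎

### D. Proof of Proposition 1

These examples are not used in the proofs above. Take $d=1$ and $F_j(w)=\frac12(w-y_j)^2$, where $y_{K-1}=-\frac12$, $y_K=\frac12$, and all other labels are zero. Then $w^o=0$ and $\mathcal W^*=[-\frac12,\frac12]$. Iterates started in this interval remain in it, so $L_f=1$ is a gradient bound in the sense of [1].

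We have $\mu=1$, and every $L_g>1$ is a valid smoothness constant. To make $L_g$ the least such constant, add a coordinate $v$ with loss $L_gv^2/2$, initialized at zero. This changes none of the calculations.

*1) Rounding.* Let $K=2$, $w[0]=\frac12$, and $\epsilon=\frac1{20}$, and fix any $\Delta>0$. As $L_g\downarrow1$, the number $\tau$ tends to $0$ through positive values and $U\to\frac1{20}$. For $L_g$ close to $1$, we thus have $\tau\le U<T_2=1$.

Here $\mathcal P_1^{\rm VCG}=\frac18$. For every $T_1$ we have $w^*\in[0,\frac12]$, so

$$|\mathcal P_1[1]|=\frac{(w^*-\frac12)^2}{4L_g}\le\frac1{16}.$$

The error is at least $\frac1{16}>\epsilon$.

*2) Large $\Delta$.* Let $K\to\infty$, with

$$L_g=2,\qquad \Delta=4\sqrt K,\qquad w[0]=\frac8{\sqrt K},\qquad \epsilon=\frac{\log_2K}{K}.$$

Then (2) allows $T_1=2$, which gives $w^*=2/\sqrt K$. Also,

$$U=\log_2K,\qquad \tau=\log_2K-\log_2\log_2K+\mathcal O(1).$$

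Hence $\tau\le T_2\le U$ for large $K$, and $T_2\sim\log_2K$.

Since $H_1'(w)=(K-1)w$, we have $\mathcal P_1^{\rm VCG}=0$. However,

$$|\mathcal P_1[T_2]|=\frac{2(K-1)^2}{K^3}\sum_{t=0}^{T_2-1}\Big(1-\frac{K-1}{2K^2}\Big)^{2t}\sim\frac{2T_2}{K}\sim2\epsilon .$$

*3) The constant.* Let $K=16$, $L_g=2$, $\Delta=1$, $w[0]=\frac12$, and $\epsilon=\frac14$. Then $N=32$, $\tau=T_2=1$, and $U=4$. Thus $KT_2=16$, whereas $B=(1+16/e)/\ln2<10$. ∎
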